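\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Contract Scheduling With Binary Predictions:\\
A Pigeonhole Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contract schedule runs an algorithm repeatedly, with growing time budgets, so that an answer is
available at an unknown interruption time. Angelopoulos and Kamali showed that a deterministic
schedule that receives $n$ bits of prediction and keeps the optimal robustness $4$ has consistency
at least $2^{1+1/2^n}$. We derive this theorem from a one-line recurrence and the pigeonhole
principle. Replacing the pigeonhole principle by a telescoping sum gives the tight bound for every
robustness $r\geq 4$, which Angelopoulos, Ars\'enio and Kamali obtained through Gal's functional
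theorem. The same recurrence also yields the known optimal tradeoff for deterministic schedules
whose prediction is the interruption time. All proofs are self-contained.
\end{abstract}

\section{Introduction}

Many systems must produce an answer at a moment they do not control. A {\em contract algorithm} is
poorly suited to this task: it needs its time budget in advance, and may return nothing of value
if it is stopped early. The standard remedy, due to Russell and Zilberstein~\cite{RZ}, is to run it
again and again with larger budgets, and to report the output of the last completed run.

Formally, a {\em schedule} is an infinite increasing sequence $X=(x_i)_{i\geq1}$ of positive
numbers. These are the lengths of runs, called {\em contracts}, that are executed back to back on
one processor. Let $\ell(X,T)$ be the length of the longest contract completed by time $T$, or $0$
if there is none. The {\em acceleration ratio} of $X$ is the supremum of $T/\ell(X,T)$ over all
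interruption times $T\geq1$. Its smallest possible value is $4$, which is attained by doubling the
lengths.

\subsection{The setting: schedules with predictions}

Angelopoulos and Kamali~\cite{AK} let the scheduler choose $X$ deterministically after seeing a
prediction about $T$. The prediction is either a time $\tau$, or the string of answers to $n$
binary queries. In the terminology of~\cite{LV}, the {\em consistency} is the worst-case value of
$T/\ell(X,T)$ when the prediction is correct, and the {\em robustness} is its worst-case value
when the prediction is arbitrary. The scheduler has {\em performance} $(r,s)$ if its robustness is
at most $r$ and its consistency is at most $s$.

The central impossibility result of~\cite{AK}, which we take as its main theorem, is
Theorem~8.\footnote{Theorem numbers and descriptions of proofs in~\cite{AK} refer to the arXiv
version of November 2020.} It states that performance $(4,s)$ with $n$ binary queries requires
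$s\geq 2^{1+1/2^n}$.

\subsection{Results}

The bounds in this paper are known, and our contribution lies in their proofs.

We first give a short proof of the above theorem (Theorem~\ref{thm:four}). Robustness $4$ forces
the ratio of consecutive completion times to converge to $2$. Once this is known, it is enough to
look at $2^n+1$ consecutive completion times of the $2^n$ candidate schedules, since two of them
belong to the same schedule. We then treat every $r\geq4$ with a proof of about the same length
(Theorem~\ref{thm:general}), and recall the matching construction (Theorem~\ref{thm:upper}).

We know of two earlier proofs. The one in~\cite{AK} imports a lemma on online bidding
from~\cite{ADJKR} and orders the candidates adaptively. It then runs an induction that bounds
contract lengths and, by a case analysis, rules out the candidates one at a time. The proof of
Angelopoulos, Ars\'enio and Kamali~\cite[Theorem~5]{AAK} covers all $r\geq4$. It views the
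candidates as one multiprocessor schedule, and extends the analysis of~\cite{LAH} to bound the
consistency by a functional of the sorted contract lengths. It then applies Gal's
theorem~\cite{Gal}, and restricts the growth rate in that theorem by separate upper and lower
estimates on the lengths. Our proofs need no induction over the candidates, no multiprocessor
bound and no theorem on functionals. Their only auxiliary statement is Lemma~\ref{lem:growth},
whose proof takes three sentences.

Last, we use the recurrence behind that lemma to obtain the optimal tradeoff when the prediction
is a time (Theorem~\ref{thm:time}). In~\cite[Corollary~2]{AK} this is done by a reduction to online
bidding, for which~\cite{ADJKR} solves an infinite linear program. We do not revisit the
error-tolerant schedules or the experiments of~\cite{AK}.

\paragraph{Other related work}
Several of our ingredients have earlier sources. Treating $n$ bits as a choice among $2^n$ robust
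schedules is the starting point of~\cite{ADJKR,AK,AAK}. Recurrence~\eqref{eq:rec} below is the one
in the classical proof of the lower bound $4$ for online bidding; see~\cite{CKNY}.
Lemma~\ref{lem:growth} takes the place of~\cite[Lemma~9]{AK} and~\cite[Theorem~3]{AAK}. The
spacing of shifted doubling schedules also plays a role in~\cite{ABDS}, where the prediction is a
set of possible times.

Concerning Theorem~\ref{thm:general}, Kupavskii and Welzl~\cite{KW} express lower bounds for
parallel search as interval covering problems, which they analyze with a potential function.
Measuring time logarithmically is a standard device for randomized lower bounds, used recently
in~\cite{BBST,ZDDPA}. The closest work in technique is that of Guo et al.~\cite{Guo} on
multiprocessor schedules, which is mainly concerned with their average ratio. They compare, on the
logarithmic scale, the interval in which a contract runs with the interval in which it is used. We
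make a comparison of this kind for each candidate separately.

\subsection{Preliminaries}

For $r\geq4$, let $c_r\leq 2\leq b_r$ be the roots of $q^2-rq+r$, namely
\[
c_r=\frac{r-\sqrt{r^2-4r}}{2},\qquad b_r=\frac{r+\sqrt{r^2-4r}}{2}.
\]
In particular $c_4=b_4=2$. Since $b_r+c_r=b_rc_r$, we also have $c_r=b_r/(b_r-1)$.

We describe a schedule by its {\em completion times} $t_i=x_1+\dots+x_i$, which tend to infinity,
and by their ratios $q_i=t_i/t_{i-1}>1$, with $q_1=\infty$. Thus $x_i/t_i=1-1/q_i$, and
$\ell(X,T)=x_i$ for $t_i\leq T<t_{i+1}$.

A schedule is {\em $r$-robust} if its acceleration ratio is at most $r$. For such a schedule, and
any $i\geq1$ with $t_{i+1}>1$, letting $T$ increase to $t_{i+1}$ gives $t_{i+1}\leq rx_i$. Dividing
by $t_i$, we get
\begin{equation}
q_{i+1}\leq r\Bigl(1-\frac1{q_i}\Bigr).
\label{eq:rec}
\end{equation}

\section{Binary predictions}
\label{sec:binary}

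Throughout this section $k=2^n$. Whatever the queries are, each of the $k$ answer strings
determines a schedule, which we call a {\em candidate}. Performance $(r,s)$ has two immediate
consequences.
\begin{itemize}
\item Every candidate is $r$-robust, since the adversary may supply any string.
\item For every $T\geq1$ some candidate $X$ satisfies $T\leq s\,\ell(X,T)$, namely the one selected
by the correct answers.
\end{itemize}
The lower bounds of this section use these facts only for large $T$, so they do not depend on any
convention about early interruptions.

\begin{lemma}
\label{lem:growth}
For $r\geq4$, every $r$-robust schedule satisfies $c_r\leq\liminf q_i\leq\limsup q_i\leq b_r$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rec}, we have $q_i\in[1,r]$ for all large $i$. The map $q\mapsto r(1-1/q)$ is
continuous and increasing on $[1,r]$, so by~\eqref{eq:rec} both $q=\liminf q_i$ and
$q=\limsup q_i$ satisfy $q\leq r(1-1/q)$. This says that $q^2-rq+r\leq0$, that is,
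$q\in[c_r,b_r]$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~8]{AK}}]
\label{thm:four}
If a deterministic scheduler with $n$ binary queries has performance $(4,s)$, then
$s\geq2^{1+1/2^n}$.
\end{theorem}

\begin{proof}
Fix $a\in(1,2)$. By Lemma~\ref{lem:growth}, each candidate has $q_i\to2$, and hence
$x_i/t_i\to1/2$. So, for all large $i$, each candidate satisfies
\begin{equation}
x_i\leq t_i/a \qquad\text{and}\qquad t_i\geq a\,t_{i-1}.
\label{eq:two}
\end{equation}
Let $u_1<u_2<\cdots$ be the times at which at least one candidate completes a contract, and let $j$
be large.

At any time $T\in[u_j,u_{j+1})$, the last completed contract of each candidate ended by time $u_j$,
so by~\eqref{eq:two} its length is at most $u_j/a$. Consistency gives $T\leq su_j/a$, and therefore
$u_{j+1}\leq(s/a)\,u_j$.

Among the $k+1$ times $u_j,\dots,u_{j+k}$, two are completion times of the same candidate.
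By~\eqref{eq:two}, their ratio is at least $a$. Hence
\[
a\;\leq\;\frac{u_{j+k}}{u_j}\;\leq\;\Bigl(\frac sa\Bigr)^{k}.
\]
Thus $s\geq a^{1+1/k}$, and we let $a\to2$.
\end{proof}

For $r>4$ the ratios $q_i$ need not converge, so we weigh contracts instead of counting them. For
$\theta>0$ and $b>1$, define
\[
F(\theta,b)=\min_{1<q\leq b}\frac{q^{1+\theta}}{q-1}.
\]
The derivative of $q^{1+\theta}/(q-1)$ has the sign of $\theta q-(1+\theta)$. The minimum is
therefore attained at $q=\min\{b,1+1/\theta\}$, and $F$ is continuous.

\begin{theorem}[{\cite[Theorem~5]{AAK}}]
\label{thm:general}
Let $r\geq4$ and $d=\min\{b_r,1+2^n\}$. If a deterministic scheduler with $n$ binary queries has
performance $(r,s)$, then
\[
s\;\geq\;F(1/2^n,b_r)=\frac{d^{1+1/2^n}}{d-1}.
\]
\end{theorem}

\begin{proof}
Say that a candidate $X$ {\em serves} $T$ if $T\leq s\,\ell(X,T)$. We show that if $s$ is too small,
then each candidate serves less than a $1/k$ fraction of the timeline on the logarithmic scale, on
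which an interval $[v,w]$ has length $\ln w-\ln v$.

Suppose that $s<F(1/k,b_r)$. By continuity, there are $\theta\in(0,1/k)$ and $b>b_r$ with
$s\leq F(\theta,b)$. Fix a candidate. For all large $i$, Lemma~\ref{lem:growth} gives $q_i\leq b$,
so the definition of $F$ gives
\[
\frac{s\,x_i}{t_i}=s\,\frac{q_i-1}{q_i}\leq q_i^{\theta}.
\]
The times in $[t_i,t_{i+1})$ that the candidate serves thus lie in $[t_i,\,t_iq_i^\theta]$, which
has logarithmic length $\theta(\ln t_i-\ln t_{i-1})$. These lengths telescope. Hence the times in
$[1,U]$ that the candidate serves have logarithmic length at most $\theta\ln U+O(1)$, where the
$O(1)$ accounts for finitely many early contracts and does not depend on $U$. The $k$ candidates
together serve all of $[1,U]$, so
\begin{equation}
\ln U\leq k\theta\ln U+O(1).
\label{eq:cover}
\end{equation}
Since $k\theta<1$, this fails for large $U$.
\end{proof}

Both lower bounds are tight. The construction is the one of~\cite{ADJKR,AK}, scaled so that every
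candidate completes a contract by time $1$.

\begin{theorem}[{\cite[Theorem~11]{AK}}]
\label{thm:upper}
Let $r\geq4$ and $d=\min\{b_r,1+2^n\}$. There is a deterministic scheduler with $n$ binary queries
that has performance $\bigl(r,\,d^{1+1/2^n}/(d-1)\bigr)$.
\end{theorem}

\begin{proof}
For integers $m>-k$, let $y_m=(1-1/d)\,d^{m/k}$. Candidate $j\in\{0,\dots,k-1\}$ runs the contracts
$y_m$ with $m\equiv j\pmod k$, in increasing order. Summing a geometric series shows that $y_m$ is
completed before time $d^{m/k}$.

Given $T\geq1$, let $m\geq0$ satisfy $d^{m/k}\leq T<d^{(m+1)/k}$. The queries ask for the $n$ bits
of $m\bmod k$. The contracts $y_{m-h}$ with $0\leq h<k$, one from each candidate, are complete at
time $T$, and
\[
\frac{T}{y_{m-h}}\leq\frac{d^{1+(h+1)/k}}{d-1}.
\]
Correct answers select $h=0$, which gives the consistency. For every $h$ the right side is at most
$d^2/(d-1)$, which is at most $r$ because $c_r\leq2\leq d\leq b_r$.
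\end{proof}

\noindent{\bf Example.}
With a single query, the best consistency is $2\sqrt2\approx2.83$ for $r=4$. It decreases to
$3\sqrt3/2\approx2.60$ at $r=9/2$, and a larger $r$ brings no further gain.

\medskip
\noindent{\bf Remark.}
The proof of Theorem~\ref{thm:general} also applies to erroneous answers. Suppose that the $n$
queries are fixed in advance, that the robustness is at most $r$, and that the ratio is at most $s$
whenever at most $E$ answers are wrong. Then each $T$ is served by the candidates of at least
$V=\sum_{j=0}^{E}\binom nj$ strings, so the left side of~\eqref{eq:cover} becomes $V\ln U$. The
same proof, with $V/k$ in place of $1/k$, gives $s\geq F(V/2^n,b_r)$. This is the form of the bounds
in~\cite[Theorem~13 and Section~4.3.1]{AAK}, which are derived there from search with lies and
fault-tolerant scheduling.

\section{Predicting the interruption time}
\label{sec:time}

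When the prediction is a time $\tau\geq1$, there is one candidate for each $\tau$, and the
consistency is the supremum over $\tau$ of its ratio at $T=\tau$. As there are infinitely many
candidates, we need a bound on $q_i$ that holds uniformly for all of them. We obtain it by
iterating~\eqref{eq:rec}.

\begin{theorem}[{\cite[Corollary~2]{AK}}]
\label{thm:time}
Let $r\geq4$. If the prediction is the interruption time, then the smallest consistency of a
deterministic scheduler with robustness at most $r$ is $c_r$.
\end{theorem}

\begin{proof}
For the lower bound, let $\beta_1=r$ and $\beta_{h+1}=r(1-1/\beta_h)$. The map $q\mapsto r(1-1/q)$
is increasing, fixes $b_r$, and lies below the identity for $q>b_r$. Hence $\beta_h$ decreases to
$b_r$.

An $r$-robust schedule completes a contract by time $1$. Let $p$ be the last index with
$t_p\leq1$. By~\eqref{eq:rec} and induction, $q_{p+h}\leq\beta_h\leq r$ for all $h\geq1$, and so
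$t_{p+h}\leq r^h$. Apply this to the candidate for $\tau=r^h$. The last contract it completes by
time $\tau$ has an index $i\geq p+h$, so $q_i\leq\beta_h$. The consistency is therefore at least
\[
\frac{\tau}{x_i}\geq\frac{t_i}{x_i}=\frac{q_i}{q_i-1}\geq\frac{\beta_h}{\beta_h-1},
\]
and the right side tends to $b_r/(b_r-1)=c_r$ as $h\to\infty$.

For the upper bound we use the scaled exponential schedule of~\cite{AK}. Choose an integer
$M\geq0$ with $\tau b_r^{-M}\leq1$, and run the contracts of lengths $\tau b_r^m/c_r$ for
$m\geq-M$. The contract with index $m$ is completed before time $\tau b_r^m$. The ratio is thus at
most $c_r$ at $T=\tau$, and at most $b_rc_r=r$ on each interval $[\tau b_r^m,\tau b_r^{m+1})$.
\end{proof}

\section{Conclusion}

For deterministic contract scheduling, the optimal tradeoffs between consistency and robustness in
both prediction models of~\cite{AK} follow from one recurrence on the ratios of completion times.
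With binary predictions and robustness $4$, the only further tool is the pigeonhole principle. For
larger robustness, each candidate can be analyzed alone, and the candidates interact only through
the union bound~\eqref{eq:cover}. It would be interesting to see whether this argument gives tight
tradeoffs when several problem instances share the processor, or for searching on several rays with
untrusted hints.

\end{document}
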